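\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\tm}{\mathit{time}}
\newcommand{\MP}{\mathrm{MP}}
\newcommand{\Val}{\mathrm{Val}}
\newcommand{\wt}{\mathrm{wt}}
\newcommand{\rk}{\mathrm{rk}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Nset}{\mathbb{N}}
\newcommand{\PSPACE}{\ensuremath{\mathsf{PSPACE}}}
\newcommand{\NP}{\ensuremath{\mathsf{NP}}}

\title{Periodic Service and Maintenance with Succinct Payoffs:\\ Tight PSPACE-Hardness of Approximation without Penalties}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An agent travels among a finite set $S$ of nodes and is paid at each visit according to the time since it last served that node.
Kla\v{s}ka, Ku\v{c}era, Musil, and \v{R}eh\'ak proved that approximating the best long-run average payoff up to an additive constant is \PSPACE-hard.
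Their reduction uses exponentially large penalties and an unbounded number of nodes.
We show that neither is needed when the payoff functions are piecewise affine with breakpoints written in binary.
First, for every $\varepsilon>0$, it is \PSPACE-complete to distinguish value $1$ from value at most $|S|^{-1+\varepsilon}$.
Here payoffs are non-negative, each node pays within a single time window, travel times are almost equal, and waiting is not allowed.
The exponent is optimal unless $\NP=\PSPACE$.
Second, when waiting is allowed, additive approximation is \PSPACE-hard already for two nodes with non-negative, non-decreasing payoffs.
Neither result holds for payoffs given by tables, unless $\NP=\PSPACE$.
\end{abstract}

\section{Introduction}

Many routing tasks have no final day.
Machines at different sites need repeated service, and the worth of a service action depends on how long ago the previous one took place.
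Kla\v{s}ka et al.~\cite{KKMR} formalized this setting as the \emph{infinite horizon recurrent routing problem (IHRRP)}.
An instance consists of a set $S$ of nodes, travel times, and a payoff $P_v(t)$ for returning to a node $v$ after $t$ time units.
Its \emph{value} $\Val$ is the best achievable long-run average payoff per time unit.

The main hardness theorem of \cite[Theorem~2]{KKMR} says that, for each fixed $\kappa>0$, it is \PSPACE-hard to distinguish $\Val=1$ from $\Val\le 1-\kappa$.
In the hard instances, every node pays at the rate $1/|S|$ as long as it is revisited before a deadline, and lateness is penalized.

\paragraph{Motivation.}
In the reduction behind this theorem, a schedule for a negative instance is only guaranteed to be late once in exponentially many moves.
The gap $\kappa$ comes from making the penalty exponentially large.
The theorem therefore says nothing about an agent who merely earns nothing for a badly timed visit and would be content with half of the optimum.
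It also needs many nodes.

The payoff functions in \cite{KKMR} are given by tables with one entry per time unit.
However, those in its motivating scenario and its experiments consist of at most three affine pieces, some of them thousands of time units long.
It is natural to give such functions by their breakpoints, written in binary.
We call this encoding \emph{succinct}.

\paragraph{Our contribution.}
We consider instances with non-negative payoffs only, and prove the following.
\begin{itemize}
\item[(1)] For succinct instances and every $\varepsilon>0$, it is \PSPACE-complete to distinguish $\Val=1$ from $\Val\le|S|^{-1+\varepsilon}$ (Theorem~\ref{thm-gap}).
Each node pays at a fixed rate within one window of return times, the travel times form an almost uniform metric, and waiting is not allowed.
If all rates must equal $1/|S|$, we obtain the gap $1$ versus $|S|^{-1/2+\varepsilon}$.
\end{itemize}
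Thus an additive gap produced by penalties is replaced by an almost linear multiplicative gap with no penalties at all.
\begin{itemize}
\item[(2)] For succinct instances with waiting, approximating $\Val$ up to any additive constant is \PSPACE-hard already for \emph{two} nodes, equal travel times, and non-decreasing step payoffs (Theorem~\ref{thm-two}).
\end{itemize}
The gap in (2), like the one in \cite{KKMR}, is obtained by scaling, so the payoffs are exponentially large.
\begin{itemize}
\item[(3)] These results are tight in several respects (Theorem~\ref{thm-limits}).
A gap of factor $|S|$ can be decided in \NP, and one node is solvable in polynomial time.
For tabulated payoffs, cycles of polynomial length come within any constant factor of the optimum.
Short cycles also suffice for instances of value $1$ whose windows are plain deadlines.
\end{itemize}
Since (1) and (2) use the succinct encoding, they do not formally contain the theorem of \cite{KKMR}.
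By (3), this change of encoding cannot be avoided unless $\NP=\PSPACE$.

\paragraph{Example.}
Suppose there are three kinds of moves, which take $1000$, $1001$, and $1010$ time units.
A return time lies in the window $[3020,3029]$ exactly when the agent made three moves, two of them of the third kind.
The narrower window $[3021,3021]$ also checks that one move was of the second kind.
With longer numbers, a window checks a whole system of linear equations about the moves made since the last visit.

We use nodes with very different return times to check the rounds of an interactive proof.
The obstacle to a large gap is that the agent may give up the payoff of some nodes and cheat in their rounds.
We therefore build a proof system that remains sound when almost all rounds go unchecked.

\subsection{Related Work}

The closest work is \cite{KKMR}.
Its hardness proof starts from the result of Ho and Ouaknine~\cite{HO} that meeting revisit deadlines in a metric space is \PSPACE-complete.
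Recently, Fotakis et al.~\cite{Pinwheel} proved \PSPACE-completeness of pinwheel scheduling, where all moves take unit time and deadlines are written in binary.
Both results concern exact feasibility with an unbounded number of nodes.
For pinwheel scheduling, Kleinberg and Mishra~\cite{KM} give an approximation scheme that relaxes the deadlines.
Planning with delay-dependent payoffs has also been studied for bandits, where Cella and Cesa-Bianchi~\cite{CC} proved \NP-hardness.
We are not aware of an earlier \PSPACE-hardness result for IHRRP with a multiplicative gap and non-negative payoffs, or with two nodes.

Our proofs borrow several ideas.
Deriving \PSPACE-hardness of approximation from interactive proofs goes back to Condon et al.~\cite{CFLS}.
We use the arithmetization of Shamir and Shen~\cite{Shamir,Shen}, viewed as a sequence of polynomials as in \cite{TV}.
Merging several claims about a polynomial along a curve is a standard device~\cite{ALMSS}.
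Fearnley and Jurdzi\'nski~\cite{FJ} store counters in the digits of one number, test them from the top, and list a strategy tree in nested blocks; see also \cite{HZ} on nested zero tests.
They prove that reachability in two-clock timed automata is \PSPACE-complete, relying on control states and guards that two nodes do not provide.
What we add is soundness in the presence of unchecked rounds (Lemma~\ref{lem-main}) and its two realizations by return times.

\section{Mathematical Model}

We follow the model of \cite{KKMR}, restricted to payoffs without penalties.

\subsection{Service Specification}

A \emph{specification} is a tuple $(S,\tm,\{P_v:v\in S\},D)$.
Here $S$ is a finite set of nodes, $\tm\colon S\times S\to\Nset_+$ gives the travel times, and $D\subseteq S\times S$ is the set of moves on which the agent may wait.
We assume throughout that each $P_v\colon\Nset_+\to\mathbb{Q}$ is non-negative and is constant on $[k,\infty)$ for some integer $k\geq1$.
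The compulsory nodes of \cite{KKMR} then play no role.
We write $\tau_{\max}$ for the largest travel time.

A \emph{tabulated} specification lists $P_v(1),\dots,P_v(k)$.
A \emph{succinct} one partitions $\Nset_+$ into finitely many intervals for each $v$, and gives $P_v$ by an affine function on each interval.
In both cases, numbers are written in binary.

A succinct specification is \emph{windowed} if $D=\emptyset$ and there are integer windows $[a_v,b_v]$ and rates $\gamma_v\ge0$ with $\sum_v\gamma_v=1$ such that
\[
P_v(t)=\begin{cases}\gamma_v\, t&\text{if } a_v\le t\le b_v,\\ 0&\text{otherwise.}\end{cases}
\]
The hard instances of \cite{KKMR} correspond to $a_v=1$ and $\gamma_v=1/|S|$, with a penalty added after $b_v$.

\subsection{Schedules, Mean Payoff}

A \emph{schedule} is an infinite sequence $\alpha=v_1,\tau_1,v_2,\tau_2,\dots$ in which $\tau_i$ is $\tm(v_i,v_{i+1})$ plus a non-negative integer wait.
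The wait must be $0$ unless $(v_i,v_{i+1})\in D$.
The \emph{return time} $t_i$ is the time since the previous visit to $v_i$, or since the start if there is none; we put $P_v(0)=0$.
Define
\[
\MP(\alpha)=\liminf_{\mu\to\infty}\frac{\sum_{i\le\mu}P_{v_i}(t_i)}{\sum_{i\le\mu}\tau_i},
\qquad \Val=\sup_\alpha\MP(\alpha).
\]
Windowed specifications have $\Val\le1$.
A schedule is \emph{periodic} if it repeats a finite \emph{generating cycle}.
The next fact follows from the state graph used in \cite[Theorem~1]{KKMR}.

\begin{proposition}\label{prop-graph}
Some periodic schedule is optimal and has a generating cycle of duration at most $\Gamma=|S|k^{|S|}(\tau_{\max}+k)$.
For succinct specifications, deciding $\Val\ge\lambda$ is in \PSPACE.
\end{proposition}

\section{Hardness without Penalties}

We now state results (1) and (2) precisely.
All proofs are in Appendix~\ref{app}.

\begin{theorem}\label{thm-gap}
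Fix $\varepsilon>0$.
For windowed specifications, it is \PSPACE-complete to distinguish $\Val=1$ from $\Val\le|S|^{-1+\varepsilon}$, where $\varepsilon<1$.
This holds even if the travel times are symmetric and within a factor $1+2^{-|S|}$ of one another.
If, in addition, all rates equal $1/|S|$, the same holds with the bound $|S|^{-1/2+\varepsilon}$, where $\varepsilon<1/2$.
\end{theorem}

The travel times in Theorem~\ref{thm-gap} satisfy the triangle inequality.
In the first version, some nodes have rate zero.
The second version shows that the gap $1$ versus $1-\kappa$ of \cite{KKMR} needs no penalty for any $\kappa<1$, once deadlines are replaced by succinct windows.

The theorem also limits the representation of schedules.
Consider any class of schedules with descriptions of polynomial size whose mean payoff is computable in polynomial time.
Unless $\NP=\PSPACE$, the class cannot always come within a factor $|S|^{1-\varepsilon}$ of the optimum.

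\begin{theorem}\label{thm-two}
Fix $\kappa>0$.
Given a succinct specification with two nodes and an integer $\lambda$, it is \PSPACE-complete to distinguish $\Val\ge\lambda$ from $\Val\le\lambda-\kappa$.
This holds even if all four travel times are equal, $D=S\times S$, and both payoffs are non-decreasing step functions.
\end{theorem}

Both theorems rest on a statement about words.
For a word over an alphabet $\Sigma$, let $x=(x_\sigma)_{\sigma\in\Sigma}$ be its vector of letter counts.
Given systems of equations $E_1,\dots,E_n$, call a word \emph{$j$-valid} if $x$ solves $E_j$.
A \emph{factor} of a word is an interval of its positions.

\begin{lemma}\label{lem-main}
Let $\Phi$ be a closed quantified 3-CNF formula with $\ell$ variables, let $n\ge2$, and put $h=2\ell(\ell+3)+4$.
In time polynomial in $|\Phi|$ and $n$, one can compute a prime $p\ge16n$, an alphabet $\Sigma$ of size $n^2(|\Phi|+\log n)^{O(1)}$, and systems $E_1,\dots,E_n$ of linear equations in the unknowns $x_\sigma$, with the following properties.
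All coefficients and right-hand sides are non-negative integers, and $E_j$ contains the equation $\sum_\sigma x_\sigma=N_j$, where $N_j=p^{n+1-j}|\Sigma|$.
Moreover:
\begin{itemize}
\item[(a)] If $\Phi$ is true, there is a word of length $N_1$ such that, for every $j$, cutting it into consecutive blocks of length $N_j$ yields only $j$-valid blocks. We call them its \emph{$j$-blocks}.
\item[(b)] Suppose $\Phi$ is false. Take any word $w$ and, for every $j$, any family of pairwise disjoint $j$-valid factors of $w$. Then the lengths of the factors in all $n$ families sum to at most $h|w|$.
\end{itemize}
\end{lemma}

In (a), every position is covered $n$ times.
In (b), an average position is covered at most $h$ times, and $h$ does not depend on $n$.
The bound $n^{2+o(1)}$ on the alphabet, for $n$ large compared with $|\Phi|$, is what yields the exponent in Theorem~\ref{thm-gap}.
Letters will become pairs of nodes, so about $n$ nodes suffice.

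\section{Limits of Hardness}

\begin{theorem}\label{thm-limits}
Let $0<\delta<1$.
\begin{itemize}
\item[(a)] For succinct specifications, distinguishing $\Val\ge\lambda$ from $\Val<\lambda/|S|$ is in \NP. If $|S|=1$, then $\Val$ is computable in polynomial time.
\item[(b)] Every specification has a periodic schedule with mean payoff at least $(1-\delta)\Val$ whose generating cycle has at most $|S|\lceil k/\delta\rceil$ moves.
\item[(c)] Every windowed specification with $\Val=1$ and $a_v=1$ for all $v$ has a periodic schedule with mean payoff at least $1-\delta$ whose generating cycle has $O_\delta(|S|^3)$ moves.
\end{itemize}
\end{theorem}

Assume $\NP\ne\PSPACE$.
By (a), the exponent $-1$ in Theorem~\ref{thm-gap} and the number of nodes in Theorem~\ref{thm-two} are optimal.
A cycle of polynomial length can be guessed and evaluated in polynomial time.
Hence (b) shows that Theorem~\ref{thm-gap} fails for tables, and (c) shows that it fails for plain deadlines, even with a constant gap.
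Theorem~\ref{thm-two} fails for tables because the state graph of Proposition~\ref{prop-graph} then has polynomial size.

\section{Conclusion}

For succinct non-negative payoffs, approximating IHRRP is \PSPACE-hard up to essentially the factor $|S|$ that is achieved by concentrating on a single node.
With waiting, additive approximation is hard from two nodes on.
We do not know whether the exponent $1/2$ for equal rates can be improved.
We also leave open the best multiplicative gap when waiting is allowed, since the proof of Theorem~\ref{thm-gap} depends on exact travel times.

\appendix
\section{Proofs}\label{app}

The reductions start from the truth problem for quantified 3-CNF formulas, which is \PSPACE-complete~\cite{SM}.

\subsection{Proof of Proposition~\ref{prop-graph}}

Shortening every wait to at most $k$ changes no payoff and does not decrease $\MP$.
Consider the graph whose vertices consist of the current node and, for every node, the time since its previous visit, capped at $k$.
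Its edges are the moves with waits at most $k$, each carrying a payoff and a duration.
After its first move, a schedule follows a path in this graph.
Decomposing prefixes of the path into simple cycles shows that $\MP$ is at most the best ratio of payoff to duration of a simple cycle.
Repeating that cycle attains this ratio.
It has at most $|S|k^{|S|}$ edges and can be guessed edge by edge in polynomial space.
Savitch's theorem completes the proof.
\qed

\subsection{Proof of Lemma~\ref{lem-main}}

\paragraph{Polynomials.}
Let $\Phi=Q_1X_1\cdots Q_\ell X_\ell\,\varphi$.
Let $d$ be the larger of $2\ell$ and three times the number of clauses, and let $m=\ell(\ell+3)/2$, so that $h=4(m+1)$.
Choose a prime $p\in[8nd,16nd]$ and put $\F=\F_p$.

We recall the polynomials $f_m,\dots,f_0\colon\F^\ell\to\F$ of \cite{Shamir,Shen}.
The polynomial $f_m$ is the product over all clauses of $1-\prod(1-\text{literal})$, where $\neg X$ is read as $1-X$.
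For $i=\ell,\dots,1$, we linearize $X_1,\dots,X_i$ in turn and then eliminate $X_i$.
This makes $m$ operations.
Each acts on one variable $X_\iota$ and has the form
\begin{equation}\label{eq-rec}
f_r(z)=G_r\bigl(z,f_{r+1}(z^{r,0}),f_{r+1}(z^{r,1})\bigr),
\end{equation}
where $z^{r,b}$ is $z$ with coordinate $\iota$ set to $b$.
Here $G_r(z,y,y')$ is $(1-z_\iota)y+z_\iota y'$ for a linearization, $yy'$ for $\forall$, and $y+y'-yy'$ for $\exists$.
Linearization preserves the values at Boolean points and does not raise the total degree.
Quantifiers are applied only to multilinear polynomials.
So every $f_r$ has total degree at most $d$, and $f_0$ is the constant $1$ if $\Phi$ is true and $0$ otherwise.

\paragraph{Records and tables.}
A \emph{record} is a list of entries $(z,y)\in\F^\ell\times\F$ numbered $0,\dots,m$.
Entry $r$ is \emph{correct} if $y=f_r(z)$, and \emph{wrong} otherwise.
We require of every record that entry $0$ has $y=1$ and that entry $m$ is correct.
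Both conditions can be checked in polynomial time.
A record $c$ is encoded by bits $c[1],\dots,c[L]$, where $L=(m+1)(\ell+1)\lceil\log p\rceil$.

A \emph{table} $T$ assigns a record to every \emph{coin} $\rho\in\F$.
Write $(Z_r(\rho),Y_r(\rho))$ for entry $r$ of $T(\rho)$.
For $j\le n$, the table \emph{answers} the records $c_1,\dots,c_{j-1}$ if the following hold.
\begin{itemize}
\item[(T1)] For all $r$, the coordinates of $Z_r$ are polynomials in $\rho$ of degree at most $2n$, and $Y_r$ is a polynomial of degree at most $2nd$.
\item[(T2)] For all $i<j$ and $r<m$, if $(z,y)$ is entry $r$ of $c_i$, then $Z_{r+1}(2i+b)=z^{r,b}$ for $b=0,1$, and $y=G_r(z,Y_{r+1}(2i),Y_{r+1}(2i+1))$.
\end{itemize}
Thus a table responds to all entries of all earlier records at once.
We need two facts.
\begin{itemize}
\item[(F1)] If $\Phi$ is true and all entries of $c_1,\dots,c_{j-1}$ are correct, then some table with only correct entries answers them.
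\item[(F2)] If $T$ answers $c_1,\dots,c_{j-1}$ and entry $r$ of some $c_i$ is wrong, then entry $r+1$ of $T(\rho)$ is wrong for all but at most $p/2$ coins $\rho$.
\end{itemize}
For (F1), take $Z_0=0$, interpolate each $Z_{r+1}$ through the fewer than $2n$ points prescribed by (T2), and put $Y_r=f_r\circ Z_r$.
For (F2), note that $r<m$.
By \eqref{eq-rec} and (T2), the polynomial $Y_{r+1}-f_{r+1}\circ Z_{r+1}$ is non-zero at $2i$ or at $2i+1$.
Its degree is at most $2nd\le p/2$.

\paragraph{The equations.}
Each \emph{level} $j\le n$ has its own Boolean variables.
They encode coins $\rho_1,\dots,\rho_{j-1}$, records $c_1,\dots,c_{j-1}$, a table $T$, and some auxiliary bits described below.
The alphabet consists of a blank, two \emph{private} letters $\xi,\bar\xi$ for every Boolean variable $\xi$, and the \emph{public} letters
\[
(i,s,\rho,\beta)\qquad\text{for } 1\le i\le n,\quad 1\le s\le L,\quad \rho\in\F,\quad \beta\in\{0,1\}.
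\]
Put $q_j=p^{n+1-j}$.
The system $E_j$ consists of the following equations.
\begin{itemize}
\item[(E1)] $\sum_\sigma x_\sigma=N_j$.
\item[(E2)] $x_\xi+x_{\bar\xi}=1$ for each variable $\xi$ of level $j$. We regard $x_\xi$ as the value of $\xi$.
\item[(E3)] Equations stating that these values encode coins, records, and a table that answers the records.
\item[(E4)] For $i<j$ and all $s$, equations stating that $x_{(i,s,\rho,\beta)}$ is $q_j$ if $(\rho,\beta)=(\rho_i,c_i[s])$, and $0$ otherwise.
\item[(E5)] For all $s$ and $\rho$, the equations $x_{(j,s,\rho,1)}=(q_j/p)\,T(\rho)[s]$ and $x_{(j,s,\rho,0)}=(q_j/p)(1-T(\rho)[s])$.
\end{itemize}
To express (E4) linearly, require $\sum_{\rho,\beta}x_{(i,s,\rho,\beta)}=q_j$.
For each bit position of the pair $(\rho,\beta)$, require also that the same sum, restricted to pairs with a $1$ in that position, equals $q_j$ times the corresponding bit of $(\rho_i,c_i[s])$.

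Now consider (E3).
Apart from (T1), it is a conjunction of $O(n+p)$ conditions, each about one coin or at most three records.
Each is decided by a NAND circuit of size polynomial in $|\Phi|$ and $\log p$.
We add a variable for every gate and require the outputs to be $1$.
A gate $\zeta=\neg(\xi\wedge\xi')$ is expressed by $x_\xi+x_{\xi'}+2x_\zeta=2+x_\chi$ with one more variable $\chi$.
Condition (T1) places each of $(m+1)(\ell+1)$ vectors in a given linear subspace of $\F^p$.
For each vector, this amounts to at most $p$ linear congruences modulo $p$, found by Gaussian elimination.
We take their coefficients in $\{0,\dots,p-1\}$ and turn each into an equation by writing the quotient by $p$ in $O(\log p)$ new variables.

Each level has $n(|\Phi|+\log n)^{O(1)}$ variables, and there are $2npL$ public letters.
This gives the bound on $|\Sigma|$.
In (E5), write $1-x_\xi$ as $x_{\bar\xi}$.
Then both sides of every equation have non-negative coefficients, and the only unknowns on the right are private ones.
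Replace each such unknown by one minus its complement, and move the complement to the left.
All coefficients and right-hand sides are now non-negative.

\paragraph{Proof of (a).}
By induction on $j$, use (F1) to assign to each sequence $(\rho_1,\dots,\rho_{j-1})$ a table $T$ with correct entries that answers $c_1,\dots,c_{j-1}$, and put $c_j=T(\rho_j)$.
For each $(\rho_1,\dots,\rho_n)\in\F^n$, form a word of length $|\Sigma|$ as follows.
Write the letters $(i,s,\rho_i,c_i[s])$ for all $i$ and $s$.
For every $j$ with $\rho_j=\dots=\rho_n=0$, write the private letters of a solution to (E2) and (E3) that encodes the data assigned to $(\rho_1,\dots,\rho_{j-1})$.
These letters are all distinct, so we can pad with blanks to length $|\Sigma|$.

Concatenate these words in lexicographic order.
A $j$-block consists of the $q_j$ words with given $\rho_1,\dots,\rho_{j-1}$.
Exactly one of them contains private letters of level $j$, and each value of $\rho_j$ occurs in $q_j/p$ of them.
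So the block satisfies (E1)--(E5).

\paragraph{Proof of (b).}
Discard every factor that overlaps a longer one of the given factors without being contained in it.
A factor $I$ causes at most two factors of each later level to be discarded.
Their total length is at most $2|I|/(p-1)\le|I|/2$.
Hence at least half of the total length survives.
The survivors form a forest under inclusion.

A factor $I$ of level $j$ determines records $c_1,\dots,c_{j-1}$ and a table $T$.
Let $\rk(I)$ be the least $r\geq0$ such that these records have no wrong entry numbered $r$ or higher.
Then $\rk(I)\le m$.
Call a coin $\rho$ \emph{lucky} for $I$ if entry $\rk(I)$ of $T(\rho)$ is correct.
At most $p/2$ coins are lucky.
For $\rk(I)>0$ this is (F2).
For $\rk(I)=0$ it holds because $\Phi$ is false, so entry $0$ is always wrong.

Let $J$ be a child of $I$, and let $\rho$ be its $j$-th coin.
Every letter of $J$ occurs in $I$.
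By (E4) for $J$, together with (E4) and (E5) for $I$, the first $j$ records of $J$ are $c_1,\dots,c_{j-1},T(\rho)$.
Thus $\rk(J)\ge\rk(I)$, and the inequality is strict unless $\rho$ is lucky.

Furthermore, $J$ contains exactly $|J|/|\Sigma|$ letters of the form $(j,1,\rho,\cdot)$, whereas $I$ contains exactly $|I|/(p|\Sigma|)$ of them.
The children are disjoint, so those with a given $j$-th coin have total length at most $|I|/p$.
Hence the children with lucky coins have total length at most $|I|/2$.

We claim that the factors in the subtree of $I$ have total length at most $2(m+1-\rk(I))|I|$.
By induction, a child $J$ contributes at most $2(m-\rk(I))|J|$, plus $2|J|$ if its coin is lucky.
The total is therefore at most $|I|+2(m-\rk(I))|I|+|I|$, as claimed.
The roots are disjoint, so the survivors have total length at most $2(m+1)|w|$.
Doubling gives $h|w|$.
\qed

\subsection{Proof of Theorem~\ref{thm-gap}}

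Membership follows from Proposition~\ref{prop-graph}.
For hardness, apply Lemma~\ref{lem-main} with a value of $n$ chosen at the end.

\paragraph{Nodes and travel times.}
There are $Q=2\lceil\sqrt{|\Sigma|}\rceil+1$ \emph{auxiliary} nodes, one of which is the \emph{hub}.
Assign to each letter its own unordered pair of auxiliary nodes other than the hub.
A move along this pair \emph{writes} the letter, and other moves write nothing.
For each level $j$, there are also $M$ \emph{checker} nodes.
In the first version of the theorem, $M=1$, the checkers have rate $1/n$, and the auxiliary nodes have rate $0$.
In the second, $M=Q$ and all rates are $1/|S|$.

Number the equations $e=0,\dots,g-1$, starting with those of $E_1$, then those of $E_2$, and so on.
Write equation $e$ as $A_e\cdot x=B_e$, and let $e_j$ be the first equation of $E_j$.
Let $C$ be the largest coefficient or right-hand side, and put
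\[
R=4N_1C+1,\qquad \wt(\sigma)=\sum_e A_{e,\sigma}R^e,\qquad \Lambda=2^{|S|}R^g .
\]
A move writing $\sigma$ takes time $\Lambda+\wt(\sigma)$.
Every other move, including a self-loop, takes time $\Lambda$.
As $\wt(\sigma)<R^g$, the travel times are as required.

\paragraph{Windows.}
Auxiliary nodes have the window $[1,8N_n\Lambda]$.
A checker $v$ of level $j$ has
\[
a_v=4N_j\Lambda+\sum_{i\ge j}\sum_{e\in E_i}\frac{N_j}{N_i}B_eR^e,\qquad b_v=a_v+R^{e_j}-1 .
\]
Note that $b_v<(4N_j+1)\Lambda$.
A walk of $\mu$ moves that writes a word with counts $x$ has duration $\mu\Lambda+\sum_e(A_e\cdot x)R^e$.
This duration lies in $[a_v,b_v]$ if and only if
\begin{equation}\label{eq-window}
\mu=4N_j\qquad\text{and}\qquad A_e\cdot x=\frac{N_j}{N_i}B_e\quad\text{for all } i\ge j \text{ and } e\in E_i .
\end{equation}
Indeed, either condition implies $\mu\le4N_1$.
All the numbers $A_e\cdot x$ and $(N_j/N_i)B_e$ are then digits in base $R$.
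The window fixes precisely $\mu$ and the digits in positions $e_j,\dots,g-1$.

\paragraph{True formulas.}
Take the word from Lemma~\ref{lem-main}(a) and repeat it forever.
The agent handles each $n$-block in a \emph{round} of $4N_n$ moves from the hub to the hub.

The first $N_n$ moves of a round are for service.
Since $2|S|\le2(n+1)Q\le12n|\Sigma|\le N_n$, each node $v$ other than the hub can be given its own odd number $\iota(v)<N_n$.
Move number $\iota(v)$ leads to $v$ if $v$ is auxiliary, or if $v$ is a checker of level $j$ and the round begins a $j$-block.
All other service moves lead to the hub, so no service move writes a letter.
The agent then writes the $N_n$ letters of the block, using three moves for each: from the hub to the pair, along the pair, and back.

Auxiliary nodes are revisited within $4N_n$ moves, and hence within their windows.
Between consecutive visits to a checker of level $j$, the agent makes $4N_j$ moves and writes one $j$-block.
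For each $i\ge j$, this block consists of $N_j/N_i$ blocks that are $i$-valid, so \eqref{eq-window} holds.
Thus every return lies in its window, and $\Val=1$.

\paragraph{False formulas.}
Consider the first $\mu$ moves of any schedule.
They take time at least $\mu\Lambda$ and write a word $w$ with $|w|\le\mu$.
By \eqref{eq-window}, each paid visit to a checker of level $j$ ends a walk that writes a $j$-valid factor of $w$.
The walk lasts at most $5N_j\Lambda$, and the factors belonging to one checker are disjoint.

Split the checkers into $M$ groups, each with one checker per level.
By Lemma~\ref{lem-main}(b), the paid return times in one group sum to at most $5\Lambda h\mu$.
The auxiliary nodes contribute at most the sum of their rates to the mean payoff.
So $\Val\le5h/n$ in the first version, and $\Val\le(5h+1)/(n+1)$ in the second.

Finally, take $n=|\Phi|^c$ for a constant $c$.
For large $|\Phi|$, we get $\Val\le|\Phi|^{-c+O(1)}$.
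We also have $|S|\le|\Phi|^{c+O(1)}$ in the first version and $|S|\le|\Phi|^{2c+O(1)}$ in the second.
The hidden constants do not depend on $c$, so a sufficiently large $c=c(\varepsilon)$ gives the stated gaps.
All numbers have polynomially many bits.
\qed

\subsection{Proof of Theorem~\ref{thm-two}}

Membership again follows from Proposition~\ref{prop-graph}.
Apply Lemma~\ref{lem-main} with $n=2h+2$.
We first build a counter without control states, and then store its value in the length of a wait.

\paragraph{The counter.}
Arrange digit positions $0,1,\dots,g$ in the following order: a position $g_1=0$, one position for each equation of $E_1$, a position $g_2$, one for each equation of $E_2$, and so on, with an extra position $g$ at the end.
We identify an equation $A_e\cdot x=B_e$ with its position $e$.
Let $C$ be the largest coefficient or right-hand side, and put
\[
N=N_1+\sum_{j=1}^n\frac{N_1}{N_j},\qquad R=2NC+2,\qquad H=R^g .
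\]
The set $U$ consists of $H$ and the \emph{$j$-markers} $R^{g_j}$ for $j\le n$.
The set $V$ consists of the \emph{$j$-openers} $R^{g_j}+\sum_{e\in E_j}B_eR^e$ for $j\le n$, and the \emph{letters} $H-\sum_eA_{e,\sigma}R^e$ for $\sigma\in\Sigma$.
If a number in $V$ has several descriptions, we fix one when reading a sequence of such numbers.
Both sets lie in $[1,H]$.

A \emph{run} is a sequence of $\nu\geq1$ steps $(a_i,b_i)\in U\times V$, together with integers $s_0,\dots,s_\nu$, such that
\[
0\le s_{i-1}<a_i,\qquad s_i=s_{i-1}-a_i+b_i,\qquad s_0=s_\nu=0,
\]
and $a_i=1$ holds exactly for $i=1$.

\begin{lemma}\label{lem-counter}
If $\Phi$ is true, there is a run with $N$ steps.
If $\Phi$ is false, there is no run with at most $N$ steps.
\end{lemma}

\begin{proof}
Suppose $\Phi$ is true, and read the word from Lemma~\ref{lem-main}(a).
At the start of each $j$-block, make the step consisting of the $j$-marker and the $j$-opener.
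If several blocks start together, take them in increasing order of $j$.
For each letter, make the step consisting of $H$ and that letter.
This makes $N$ steps.

The digit of the counter in a position $e\in E_j$ is $B_e-A_e\cdot x$, where $x$ counts the letters read so far in the current $j$-block.
It stays in $[0,B_e]$ and is $0$ when the block ends.
All other digits are $0$.
So the counter stays in $[0,H)$, is below $R^{g_j}$ before each $j$-marker, and ends at $0$.

Conversely, consider a run with at most $N$ steps, and let $w$ be the word formed by its letters.
Over any range of consecutive steps, the counter changes by $\Delta=\sum_e\delta_eR^e$.
Here $\delta_e$ is the sum of the contributions to position $e$, without carries, and $|\delta_e|\le NC$.
By the choice of $R$,
\begin{equation}\label{eq-top}
|\Delta|>R^e/2\quad\text{if $e$ is the highest position with $\delta_e\ne0$.}
\end{equation}
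For the whole run we have $\Delta=0$, so every $\delta_e$ vanishes.
Position $g_j$ shows that there are equally many $j$-markers and $j$-openers, say $\nu_j$.
The position of the length equation of $E_j$ gives $\nu_jN_j=|w|$.
Since $\nu_1=1$, we get $|w|=N_1$ and $\nu_j=p^{j-1}$.

Fix $j\ge2$, and put $o_j=\nu_1+\dots+\nu_{j-1}$, so that $1\le o_j\le\nu_j/(p-1)$.
A \emph{stretch} starts with a step containing a $j$-marker and ends just before the next such step.
There are $\nu_j-1$ stretches.
At both ends of a stretch the counter lies in $[0,R^{g_j})$, so $|\Delta|<R^{g_j}$.
By \eqref{eq-top}, $\delta_e=0$ for all $e>g_j$.
Hence, if the stretch contains $t$ $j$-openers, its letter counts satisfy $A_e\cdot x=tB_e$ for all $e\in E_j$.
For $t=1$, its letters form a $j$-valid factor of $w$.

If $t=0$, the stretch has no letters, and $\delta_{g_j}=-1$.
It must then contain an opener of a level below $j$.
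Otherwise $\delta_e\le0$ for all $e<g_j$, which gives $\Delta\le-R^{g_j}$.
So at most $o_j$ stretches have $t=0$.
As there are only $\nu_j$ $j$-openers, at most $o_j+1$ stretches have $t\ge2$.
At least $\nu_j-2-2o_j\ge\nu_j-4o_j\ge\nu_j/2$ stretches therefore have $t=1$.

Summing over $j\ge2$, we obtain valid factors of total length at least $(n-1)|w|/2>h|w|$, disjoint within each level.
By Lemma~\ref{lem-main}(b), $\Phi$ is true.
\end{proof}

\paragraph{The specification.}
There are two nodes $u$ and $v$.
All travel times equal $\tau=2H\ge4$, and waiting is always allowed.
The \emph{listed} times of $u$ are $2\tau+a-1$ for $a\in U$, and those of $v$ are $2\tau+b-1$ for $b\in V$.
They all lie in $[2\tau,5\tau/2)$.
With $K=2N$, define the payoffs at listed times by
\[
P_u(2\tau)=2\tau K+N-1,\qquad P_u(t)=Kt-1\ \ (t\ne2\tau),\qquad P_v(t)=Kt .
\]
Each payoff is $0$ before the first listed time, and stays constant from each listed time until the next one, or forever after the last.
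Both functions are non-decreasing.

The \emph{surplus} of a visit with return time $t$ is its payoff minus $Kt$.
It is always at most $N-1$, and it is at most $N-K=-N$ if $t$ is not listed.
A periodic schedule that visits only one node thus has mean payoff below $2K$.
If it visits both, its mean payoff is $2K$ plus the surplus per period divided by the duration of the period.
We show that $\Val\ge2K$ if and only if $\Phi$ is true.

Suppose $\Phi$ is true, and take a run with $N$ steps.
For step $i$, the agent moves from $v$ to $u$ with wait $a_i-1-s_{i-1}$, and back to $v$ with wait $s_i$.
Repeat this forever.
The return times in step $i$ are $2\tau+a_i-1$ at $u$ and $2\tau+b_i-1$ at $v$.
The surplus per period is $(N-1)-(N-1)=0$, so $\Val\ge2K$.

Conversely, suppose $\Val\ge2K$.
By Proposition~\ref{prop-graph}, some periodic schedule visits both nodes and has non-negative surplus per period.
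We view its period cyclically.
Call a visit a \emph{repeat} if the preceding visit was to the same node.
Call it \emph{regular} if it is not a repeat and its return time is listed.

After a maximal sequence of $r\ge1$ consecutive repeats, the next visit has return time at least $(r+2)\tau$.
This time is not listed, and the surplus of that visit is at most $N-(r-\frac12)\tau K\le N-(r+1)K$.
Transfer $K$ units of surplus from each of the $r$ repeats to that visit.
After all such transfers, regular visits keep their surplus, and every other visit has surplus at most $-N$.

Call a regular visit to $u$ with return time $2\tau$ \emph{special}.
All other visits to $u$ have negative surplus, and no visit to $v$ has positive surplus.
So special visits exist.
Cut the period just before each of them, and choose a piece with non-negative surplus.
The special visit in this piece contributes $N-1$.
Hence the piece contains only regular visits, and $\nu\le N$ of them are to $u$.

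The piece alternates between $u$ and $v$.
It ends at $v$, because the next special visit is not a repeat.
Let $s'_i$ and $s_i$ be the waits on the moves into and out of its $i$-th visit to $u$.
A special visit is preceded by two moves $u\to v\to u$ without waits.
So $s_\nu=0$, and the wait $s_0$ on the last move $u\to v$ before the piece is also $0$.
Regularity means that
\[
a_i:=s_{i-1}+s'_i+1\in U\qquad\text{and}\qquad b_i:=s'_i+s_i+1\in V .
\]
These numbers form a run with at most $N$ steps, so $\Phi$ is true by Lemma~\ref{lem-counter}.

Finally, by Proposition~\ref{prop-graph}, $\Val$ is a fraction with denominator at most $\Gamma$.
So $\Val\le2K-1/\Gamma$ when $\Phi$ is false.
Multiply all payoffs by $\lceil\kappa\Gamma\rceil$ and put $\lambda=2K\lceil\kappa\Gamma\rceil$.
All numbers have polynomially many bits.
\qed

\subsection{Proof of Theorem~\ref{thm-limits}}

\paragraph{Part (a).}
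Let $W$ be the supremum of $P_v(t)/t$ over all nodes $v$ and all durations $t$ of walks from $v$ to $v$ that avoid $v$ in between.
Repeating such a walk gives $\Val\ge W$.
Each node contributes at most $W$ to the mean payoff, so $\Val\le|S|W$.

If $t>k+|S|\tau_{\max}$, we can remove a unit of waiting or a simple cycle avoiding $v$, without changing $P_v(t)$.
So $W$ is attained with $t\le k+|S|\tau_{\max}$.
Guess $v$, the number of uses of each move, and the total wait, all in binary.
Check that the moves form a connected balanced multigraph in which $v$ has out-degree one, and that one of them is in $D$ if the wait is positive.
By Euler's theorem, this is equivalent to the existence of the walk.
Accept if $P_v(t)/t\ge\lambda/|S|$.

For one node, $\Val=W$, and the possible durations form an interval.
Since $P_v(t)/t$ is monotone on each affine piece, it suffices to inspect endpoints.

\paragraph{Part (b).}
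Let $L=\lceil k/\delta\rceil$.
Concatenate $L$ copies of an optimal generating cycle, and credit each payoff to the move leading to the visit.
Cut this closed walk into pieces of $L$ moves, at one of the $L$ possible offsets.
Every move takes at least one time unit.
So the payoffs of all but the first $k$ moves of a piece are determined by the piece alone.
For some offset, these payoffs make up at least a fraction $1-k/L\ge1-\delta$ of the total.

Regard each piece as an edge from its first node to its last.
These edges form a closed walk, which decomposes into cycles of at most $|S|$ edges.
On one of the cycles, the ratio of the determined payoffs to the duration is at least $(1-\delta)\Val$.
Repeating that cycle proves the claim, since the remaining payoffs are non-negative.

\paragraph{Part (c).}
Let $\eta=1/\lceil4/\delta\rceil$.
Take a generating cycle with mean payoff $1$ and the fewest moves.
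It visits every node of positive rate and meets its deadline $b_v$ at every return.
Let $b$ be the smallest of these deadlines, and start the cycle at a node $o$ of positive rate with $b_o=b$.

Every subwalk of duration at most $b$ has $O(|S|^2)$ moves.
To see this, mark the first and last visit to each node in the subwalk.
If a node occurred twice strictly between consecutive marks, we could delete the closed walk between the two occurrences.
Returns inside the subwalk would remain at most $b$, and no other return would grow.
This contradicts minimality.
The cycle splits at $o$ into excursions of duration at most $b$.
So an initial part of duration $\Theta$ has $O((1+\Theta/b)|S|^2)$ moves.

Consider the numbers $L=(|S|+1)(2/\eta)^i$ for $i=1,\dots,1/\eta$.
The intervals $(\eta Lb,2Lb)$ are disjoint.
Choose $L$ so that the nodes with a deadline in this interval have total rate at most $\eta$.
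If the cycle lasts at most $Lb$, it is short enough already.
Otherwise, take its shortest initial part that ends at $o$ and lasts at least $Lb$.
For each node of positive rate, append one excursion that visits it.
The new cycle has $O(L|S|^2)=O_\delta(|S|^3)$ moves and a duration between $Lb$ and $2Lb$.

Nodes with $b_v\ge2Lb$ are paid at every return.
A node with $b_v\le\eta Lb$ is paid for all returns inside the initial part.
These cover all but $2b_v+|S|b\le3\eta Lb$ time units of the period.
The mean payoff is therefore at least $(1-\eta)(1-3\eta)\ge1-\delta$.
\qed

\end{document}
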